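# Under ETH, Exhaustive Search Is Essentially Optimal for Undercover Boolean Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-undercover problem asks for an $m\times k$ matrix $A$ and a $k\times n$ matrix $B$ whose Boolean product covers as many 1's of a matrix $X$ as possible and none of its 0's. Up to polynomial factors, trying every $B$ takes time $2^{kn}$, while a $(1-1/e)$-approximation takes time $2^n$. We give three lower bounds showing that this gap is inherent. Under the Exponential Time Hypothesis (ETH), for ranks $c\log n\le k\le n/2$ with $c$ a constant, exact factorization of complete matrices requires time $2^{\Omega(kn)}$ with $kn$ rows, and $2^{\Omega(kn/\log n)}$ with $n$ rows. In particular, under ETH, Boolean rank and edge clique cover require time $2^{\Omega(n^2/\log n)}$, where earlier reductions give $2^{\Omega(n)}$. Unconditionally, the MaxSAT encoding of Avellaneda and Villemaire requires resolution proofs of length $2^{\Omega(n^2)}$ on explicit $n\times n$ matrices. Finally, under randomized ETH and for matrices with missing entries, improving the ratio $1-1/e$ by any constant requires time $2^{n^2/\mathrm{polylog}\,n}$.

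## 1 Introduction

Boolean Matrix Factorization (BMF) describes an $m\times n$ Boolean matrix $X$ by the Boolean product $A\circ B$ of an $m\times k$ and a $k\times n$ matrix. The rows of $B$ are $k$ patterns over the $n$ attributes, and $A$ says which patterns each instance uses. In *undercover*, or from-below, factorization, the product may not place a 1 on a 0 of $X$ (Geerts, Goethals, and Mielikäinen 2004; Belohlavek and Trnecka 2015). The least $k$ that allows zero error is the Boolean rank.

Exact methods have been built on integer programming (Kovacs, Günlük, and Hauser 2021) and on SAT (Engel, Kalinowski, and Schymura 2026). Avellaneda and Villemaire (2022) gave a MaxSAT encoding of the undercover problem, strengthened by symmetry breaking and cardinality constraints. In their experiments, optimizing one block was fast, but optimizing all $k$ blocks together did not scale. They therefore introduced *block-optimal* factorizations, and proved that their algorithm OptiBlock covers at least $1-1/e$ times the optimal number of 1's.

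The elementary running times show the same contrast. One block can be optimized by trying $2^n$ patterns, whereas $k$ blocks take $2^{kn}$ trials. For graph coloring, a similar dependence on the number of parts disappears: dynamic programming gives time $2^{O(n)}$ for any number of colors. One may hope that a better algorithm would do the same for BMF, or would at least beat $1-1/e$ in time $2^{O(n)}$.

Known hardness results leave room for this; see the surveys of Miettinen and Neumann (2020) and Parnas (2026). Boolean rank is NP-hard (Orlin 1977) and hard to approximate in polynomial time (Chalermsook et al. 2014). Under ETH, a doubly exponential dependence on $k$ is necessary for edge clique cover (Cygan, Pilipczuk, and Pilipczuk 2016) and for Boolean rank (Chandran, Issac, and Karrenbauer 2016). These last two reductions spend a vertex or a row on each variable, so in terms of the dimension they give $2^{\Omega(n)}$. We know of no earlier bound for these problems with an exponent superlinear in $n$.

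We prove the following.

- **Exact algorithms (Theorem 1).** Assume ETH, and let $k=k(n)$ be a mildly regular function with $c\log n\le k\le n/2$. Deciding whether a complete $kn\times n$ matrix has Boolean rank at most $k$ requires time $2^{\Omega(kn)}$. This matches exhaustive search up to the constant in the exponent. For $n\times n$ matrices the bound is $2^{\Omega(kn/\log n)}$.
- **The MaxSAT encoding (Theorem 2).** On explicit complete $n\times n$ matrices, a resolution proof from the Avellaneda–Villemaire encoding that the error is nonzero has length $2^{\Omega(n^2)}$. This needs no hypothesis and holds with both of their optimizations.
- **Approximation (Theorem 3).** Assume randomized ETH, and allow missing entries and $n^2$ rows. Every constant ratio above $1-1/e$ requires time $2^{n^2/\mathrm{polylog}\,n}$. Thus the exponent jumps from linear to nearly quadratic exactly at the guarantee of OptiBlock.

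Several ingredients are borrowed. Packing a formula of size $N$ into $O(\sqrt N)$ vertices was done for list edge coloring by Kowalik and Socała (2018). There the lists can name variables, whereas a matrix has only one bit per entry. To give the formula a regular shape we use routing, as in the PCP construction of Polishchuk and Spielman (1994). We remove missing entries with the simplicial-vertex device used by Cygan, Pilipczuk, and Pilipczuk (2016). Theorem 3 starts from Feige's (1998) gadget and the PCP of Bafna, Minzer, and Vyas (2024), who note the resulting time bound for general maximum coverage. Our contribution is to store such instances in about $\sqrt N$ columns.

Section 2 fixes notation. Section 3 treats optimal factorizations and proves Theorems 1 and 2. Section 4 treats approximation and proves Theorem 3.

## 2 Definitions

Matrices have entries in $\{0,1,null\}$, where $null$ marks a missing entry. A matrix without $null$ is *complete*. We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2.

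**Definition 1.** A *block* of $X$ is a set of positions $I\times J$ that contains no 0. A *$k$-undercover* is a family of $k$ blocks, and it is *optimal* if it covers as many 1's as possible. We write $\mathrm{rank}(X)$ for the least number of blocks covering all the 1's.

The $\ell$-th block corresponds to column $\ell$ of $A$ and row $\ell$ of $B$. For complete matrices, $\mathrm{rank}(X)$ is the Boolean rank.

**Definition 2.** Two 1-entries are *incompatible* if no block contains both. A set of pairwise incompatible 1-entries is *isolated*.

Once $J$ is chosen, the best $I$ consists of all rows with no 0 in $J$. An optimal $k$-undercover can therefore be found in time $2^{kn}\,\mathrm{poly}(m,n)$. OptiBlock starts from $k$ empty blocks and reoptimizes one block at a time until none can be improved. It makes at most $mn+1$ passes, so for $k\le n$ it runs in time $2^n\,\mathrm{poly}(m,n)$.

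A *(3,4)-formula* is a CNF formula with three distinct variables in each clause and at most four occurrences of each variable. ETH implies that, for some $\delta_0>0$, satisfiability of (3,4)-formulas with $N$ variables cannot be decided in time $O(2^{\delta_0N})$ (Impagliazzo, Paturi, and Zane 2001; Tovey 1984). *Randomized ETH* gives the same statement for bounded-error algorithms. We write $v^1$ for the literal $v$ and $v^0$ for $\neg v$.

## 3 Hardness of Optimal Factorization

In this section, we store the variables of a formula in individual entries of the unknown factor $B$. We first build a matrix with missing entries and then make it complete. We apply the construction to arbitrary (3,4)-formulas, and then to formulas that are hard for resolution.

### 3.1 Matrix Encoding

**Definition 3.** A *layout* of a CNF formula $F$ with $\beta$ banks consists of pairwise disjoint sets $P_1,\dots,P_\beta$ of *tracks* and $Q_1,\dots,Q_\beta$ of *sites*, and an injective placement
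$$v\mapsto (p(v),q(v))\in\bigcup_{i=1}^{\beta} P_i\times Q_i$$
of the variables. The set $P_i\times Q_i$ is the $i$-th *bank*. The literals of each clause must have their variables in distinct banks.

Let $P=\bigcup_iP_i$, $Q=\bigcup_iQ_i$ and $\Lambda=P\times\{0,1\}$. The elements of $\Lambda$ will name the blocks. For a clause $C$, put
$$Q(C)=\{q(v): v^s\in C\},\qquad \Lambda(C)=\{(p(v),s):v^s\in C\}.$$

We define a matrix $Y$. Each row and column carries a *list*, which is a subset of $\Lambda$.

- For each $\lambda\in\Lambda$, there are an *anchor row* $a_\lambda$ and an *anchor column* $b_\lambda$, both with list $\{\lambda\}$.
- Each track $p$ is a row, with list $\{(p,0),(p,1)\}$.
- Each site $q$ is a column. Its list contains $(p,0)$ and $(p,1)$ exactly when a variable is placed at $(p,q)$.
- Each clause $C$ has a *check row* $r_C$ and a *check column* $c_C$, chosen in one of two modes.

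In *private mode*, each clause has its own check row, with list $\Lambda(C)$. There is a single check column, with list $\Lambda$.

In *shared mode*, clauses with the same set $Q(C)$ share a check row, with list $\Lambda$. Clauses with the same set $\Lambda(C)$ share a check column, with list $\Lambda(C)$.

In both modes, the lists of $r_C$ and $c_C$ intersect in $\Lambda(C)$.

The 1's of $Y$ are the entries $(a_\lambda,b_\lambda)$, $(p(v),q(v))$ and $(r_C,c_C)$. Its 0's are

- $(i,b_\lambda)$, when $\lambda$ is not in the list of row $i$;
- $(a_\lambda,j)$, when $\lambda$ is not in the list of column $j$;
- $(r_C,q)$, when $q\in Q(C)$.

All other entries are $null$.

**Example 1.** Take two full banks, with variables $x_{p,q}$ and $y_{p',q'}$, and sets $G\subseteq P_1\times P_2$ and $H\subseteq Q_1\times Q_2$. There are $|G||H|$ clauses $x_{p,q}\vee y_{p',q'}$ with $(p,p')\in G$ and $(q,q')\in H$. Shared mode encodes any subset of them with at most $|H|$ check rows and $|G|$ check columns.

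**Lemma 1.** *We have $\mathrm{rank}(Y)\ge|\Lambda|$, with equality if and only if $F$ is satisfiable.*

*Proof.* The entries $(a_\lambda,b_\lambda)$ form an isolated set, which gives the inequality.

Suppose that $|\Lambda|$ blocks cover all the 1's, and give the name $\lambda$ to the block containing $(a_\lambda,b_\lambda)$. This block uses only rows and columns whose lists contain $\lambda$. Call the literal $v^s$ *marked* if block $(p(v),s)$ uses column $q(v)$. Since $(p(v),q(v))$ is covered, each variable has a marked literal. For each variable, choose one and make it false. Every unmarked literal is then true.

The entry $(r_C,c_C)$ is covered by a block $(p(v),s)$ with $v^s\in C$. Row $r_C$ has a 0 in column $q(v)$, so $v^s$ is unmarked. Hence $C$ is satisfied.

Conversely, let $x$ be any assignment. For $\lambda=(p,s)$, put
$$M_\lambda(x)=\{q(v): p(v)=p\text{ and }v^s\text{ is false under }x\}.$$
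Define a rectangle $\Gamma_\lambda(x)$ as follows. Its columns are $M_\lambda(x)$ and the non-site columns whose lists contain $\lambda$. Its rows are those whose lists contain $\lambda$ and which have no 0 in $M_\lambda(x)$. All its rows and columns have $\lambda$ in their lists, so it avoids the first two kinds of 0. It avoids the third kind by definition. Thus it is a block.

This block uses the rows $a_\lambda$ and $p$. The blocks $\Gamma_\lambda(x)$ therefore cover all entries $(a_\lambda,b_\lambda)$ and $(p(v),q(v))$.

Now let $v^s\in C$ and $\lambda=(p(v),s)$. The set $M_\lambda(x)$ contains only sites of the bank of $v$, and $q(v)$ is the only such site in $Q(C)$. Since the placement is injective,
$$(r_C,c_C)\in\Gamma_{(p(v),s)}(x)\iff v^s\text{ is true under }x. \tag{1}$$
If $x$ satisfies $F$, all the 1's are covered. □

### 3.2 Removing Missing Entries

**Lemma 2.** *Suppose that the set of null entries of $Y$ is a union of $t$ rectangles $I_h\times J_h$. By adding $t$ rows and $t$ columns, one obtains a complete matrix $X$ with $\mathrm{rank}(X)=\mathrm{rank}(Y)+t$.*

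*Proof.* For each $h$, add a row $h'$ and a column $h''$. Put 1's on the *filler block* $(I_h\cup\{h'\})\times(J_h\cup\{h''\})$, and put 0's on all remaining new positions. A cover of $Y$ together with the filler blocks covers $X$.

Conversely, a block of $X$ containing $(h',h'')$ lies inside the $h$-th filler block. It contains no other entry $(g',g'')$ and no 1 of $Y$. Any cover of $X$ thus has $t$ such blocks, and its other blocks restrict to a cover of $Y$. □

**Proposition 1.** *Suppose that a layout of $F$ with $\beta$ banks gives $\rho$ check rows and $\gamma$ check columns. Put*
$$\kappa=7|P|+\gamma+2\beta\lceil\log(|Q|+1)\rceil .$$
*One can build in polynomial time a complete matrix $X$ with at most $\rho+2\kappa$ rows and $|Q|+2\kappa$ columns such that $\mathrm{rank}(X)\ge\kappa$, with equality if and only if $F$ is satisfiable.*

*Proof.* Use one rectangle for the nulls of each anchor row, track row, anchor column and check column. This takes $5|P|+\gamma$ rectangles. The remaining nulls lie in check rows and site columns.

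Give the sites distinct binary names of length $\lceil\log(|Q|+1)\rceil$. For each bank, bit position and bit value, take the sites of that bank having that value at that position, and all check rows with no 0 on those sites. These rectangles contain only nulls. A check row has at most one 0 among the sites of a bank, and any other site of that bank differs from it in some bit. So these rectangles cover all remaining nulls.

In total we have used $t=\kappa-2|P|$ rectangles, and Lemmas 1 and 2 give the statement about the rank. The matrix has $3|P|+\rho+t$ rows and $2|P|+|Q|+\gamma+t$ columns. □

### 3.3 Laying Out a Formula

Private mode suffices when many rows are allowed. For square matrices, we must rewrite the formula so that it has few distinct sets $Q(C)$ and $\Lambda(C)$.

Call two binary strings *close* if they are equal, differ only in their first bit, or differ by a cyclic rotation of one position. Each string is close to at most four strings. Let
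$$W=\{0,1\}^{d_1}\times\{0,1\}^{d_2},\qquad d_1,d_2\ge1,\qquad d=d_1+d_2.$$
A permutation of $W$ is *local* if it maps every $(u,w)$ to a pair $(u',w')$ with $u'$ close to $u$ and $w'$ close to $w$.

**Lemma 3.** *Every permutation of $W$ is a product of $4d$ local permutations, which can be found in time $\mathrm{poly}(|W|)$.*

*Proof.* The network of Beneš (1965) writes any permutation of $\{0,1\}^d$, in time $\mathrm{poly}(2^d)$, as a product of $2d-1$ permutations. Each factor changes only one coordinate, and these coordinates are $1,2,\dots,d,\dots,2,1$ in order.

Let $\phi_s$ rotate the string containing coordinate $s$ until that coordinate comes first, leaving the other string unchanged. A factor that changes only coordinate $s$ equals $\phi_s^{-1}\sigma\phi_s$ with $\sigma$ local.

Both $\phi_1$ and $\phi_{d_1+1}$ are the identity, and $\phi_{d_1}$ is a rotation by one position. Hence $\phi_{s'}\phi_s^{-1}$ is local whenever $|s-s'|=1$. Regrouping gives $4d-3$ local factors, and we add three identities. □

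**Lemma 4.** *There is a constant $c$ with the following property. Let $n\ge2$ and $c\log n\le k\le n/2$, and let $F$ be a (3,4)-formula with $N$ variables. In time $\mathrm{poly}(n)$ one can build a complete matrix that has rank at most $k$ if and only if $F$ is satisfiable, and whose size is*

*(a) $kn\times n$, provided that $N\le kn/c$;*

*(b) $n\times n$, provided that $N\le kn/(c\log n)$.*

*Proof.* We choose a small constant $\eta>0$, and then $c$ large in terms of $\eta$.

(a) Each variable shares a clause with at most eight others. Color the variables greedily with nine colors, so that the variables of each clause have distinct colors. Give each color a bank with $\lfloor\eta k\rfloor$ tracks and $\lfloor\eta n\rfloor$ sites. Each bank has at least $N$ cells, so its variables can be placed arbitrarily. Private mode gives
$$\kappa=O(\eta k+\log n),\qquad |Q|\le9\eta n,\qquad\rho\le4N/3.$$

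(b) Let $2^{d_1}$ and $2^{d_2}$ be the largest powers of two not exceeding $\eta k$ and $\eta n/\log n$, respectively. Then $d\le2\log n$ and $|W|\ge4N/3$. We can therefore index the variables as $x_z$ with $z\in W$, adding unused ones as needed, and give the clauses distinct indices in $W$.

The variable–clause incidence graph is bipartite of degree at most four. By Kőnig's theorem, it splits into four matchings. Extend them to permutations $\pi_1,\dots,\pi_4$ of $W$, from variable indices to clause indices. By Lemma 3, write $\pi_h=\sigma_{h,4d}\cdots\sigma_{h,1}$.

Introduce variables $y_{h,i,z}$ for $h\in[4]$, $i\in[4d]$ and $z\in W$, and let $y_{h,0,z}$ stand for $x_z$. Impose each equivalence
$$y_{h,i-1,z}\iff y_{h,i,\sigma_{h,i}(z)}$$
by two binary clauses. These force $y_{h,4d,\pi_h(z)}=x_z$. In the clause with index $z$, replace the variable joined to it in matching $h$ by $y_{h,4d,z}$. The new formula is satisfiable if and only if $F$ is.

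Place $x_{(u,w)}$ in bank $0$, on track $(0,u)$ and site $(0,w)$. Place $y_{h,i,(u,w)}$ in bank $(h,i\bmod2)$, on track $(h,i\bmod 2,u)$ and site $(h,i,w)$. This is a layout with nine banks, $9\cdot2^{d_1}$ tracks and $(16d+1)2^{d_2}$ sites.

For a binary clause, $\Lambda(C)$ is determined by two banks, two signs and a close pair $(u,u')$. The set $Q(C)$ is determined by $h$, $i$ and a close pair $(w,w')$. For a ternary clause, $\Lambda(C)$ is determined by its banks, its signs and $u$, and $Q(C)$ by its banks and $w$. Shared mode thus gives $\gamma=O(2^{d_1})$ and $\rho=O(d2^{d_2})$. Hence
$$\kappa=O(\eta k+\log n),\qquad |Q|=O(\eta n),\qquad\rho=O(\eta n).$$

In both cases, our choice of constants ensures $\kappa\le k/4$ and $|Q|\le n/4$. In case (b), it also ensures $\rho\le n/4$. Take the matrix of Proposition 1 and append, block-diagonally, an identity matrix of order $k-\kappa$. This raises the rank by exactly $k-\kappa$. The result has at most $\rho+\kappa+k$ rows and $|Q|+\kappa+k$ columns, which is within the required size. Pad it with zero rows and columns. □

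Call an integer function $k(n)$ *admissible* if it is computable in time $\mathrm{poly}(n)$ and, for all large $n$, satisfies $c\log n\le k(n)\le n/2$ and $k(n+1)\le2k(n)$.

**Theorem 1.** *Assume ETH. There is $\delta>0$ such that, for every admissible $k=k(n)$, no algorithm decides whether $\mathrm{rank}(X)\le k$*

*(a) in time $O(2^{\delta kn})$ for complete $kn\times n$ matrices, or*

*(b) in time $O(2^{\delta kn/\log n})$ for complete $n\times n$ matrices.*

*Proof.* Let $s(n)$ be $kn/c$ in case (a) and $kn/(c\log n)$ in case (b). For $n$ beyond a fixed threshold, we have $n\le s(n)\le4s(n-1)$. Given a large (3,4)-formula with $N$ variables, take the least $n$ beyond that threshold with $s(n)\ge N$. Then $n\le s(n)\le4N$. By Lemma 4, either algorithm would decide satisfiability in time $O(2^{4c\delta N})+\mathrm{poly}(N)$. This contradicts ETH for $\delta=\delta_0/(4c)$. □

The theorem concerns the question of whether zero error is possible. It therefore applies to optimal $k$-undercover, to general BMF, and to approximating the reconstruction error of either within any factor.

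**Corollary 1.** *Under ETH, neither the Boolean rank of an $n\times n$ matrix nor the edge clique cover number of an $n$-vertex graph can be computed in time $2^{o(n^2/\log n)}$.*

*Proof.* For Boolean rank, take $k=\lfloor n/2\rfloor$. For edge clique cover, use the classical reduction. Make the rows and one new vertex a clique, do the same for the columns, and join row $i$ to column $j$ when $X_{i,j}=1$. The new vertices force two cliques that cover no row–column edge, and two cliques suffice for all edges within the sides. Cliques covering row–column edges correspond to blocks. So the cover number is $\mathrm{rank}(X)+2$. □

Both quantities can be computed in time $2^{O(n^2)}$, by dynamic programming over sets of entries or edges.

### 3.4 Lower Bound for the MaxSAT Encoding

Let $\Phi(X,k)$ be the encoding of Avellaneda and Villemaire (2022), with all soft clauses required to hold. Its clauses, for all indices in range, are the following.

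For each 0-entry $(i,j)$:
$$\neg A_{i,\ell}\vee\neg B_{\ell,j}. \tag{2}$$
For each 1-entry $(i,j)$:
$$T^\ell_{i,j}\Rightarrow A_{i,\ell},\qquad T^\ell_{i,j}\Rightarrow B_{\ell,j}, \tag{3}$$
$$S_{i,j},\qquad\neg S_{i,j}\vee T^1_{i,j}\vee\dots\vee T^k_{i,j}. \tag{4}$$
To order the rows of $B$ lexicographically:
$$\begin{gathered}Z_{\ell,1},\qquad (Z_{\ell,j}\wedge\neg B_{\ell,j})\Rightarrow\neg B_{\ell+1,j},\\ (Z_{\ell,j}\wedge B_{\ell,j}\wedge B_{\ell+1,j})\Rightarrow Z_{\ell,j+1},\\ (Z_{\ell,j}\wedge\neg B_{\ell,j}\wedge\neg B_{\ell+1,j})\Rightarrow Z_{\ell,j+1}.\end{gathered} \tag{5}$$
Their cardinality generation changes the formula only when it finds an isolated set of more than $k$ entries.

A *Tseitin formula* on a graph has one variable per edge. It prescribes the parity of the edges at each vertex, and the prescribed parities have odd sum. We use the following result (Urquhart 1987; Ben-Sasson and Wigderson 2001). Consider connected bounded-degree graphs on $V$ vertices in which every set of between $V/3$ and $2V/3$ vertices has $\Omega(V)$ outgoing edges. Resolution refutations of their Tseitin formulas have length $2^{\Omega(V)}$.

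**Theorem 2.** *For infinitely many $n$, one can construct in polynomial time a complete $n\times n$ matrix $X$ and an integer $k$ such that $\mathrm{rank}(X)>k$, no isolated set has more than $k$ entries, and every resolution refutation of $\Phi(X,k)$ has length $2^{\Omega(n^2)}$.*

*Proof.* Let $G$ be an explicit $g$-vertex regular graph of constant degree with Laplacian spectral gap $\Omega(1)$ (Lubotzky, Phillips, and Sarnak 1988). The Cartesian product $G\,\square\,G$ has the same gap, so it has the expansion required above. Let $F$ be a Tseitin formula on this product. Its refutations have length $2^{\Omega(g^2)}$.

Properly color the edges of $G$ with a constant number of colors. Let $e$ be an edge of color $i$.

- Place the variable of $e\times\{w\}$ in bank $(1,i)$, on track $(1,i,e)$ and site $(1,i,w)$.
- Place the variable of $\{u\}\times e$ in bank $(2,i)$, on track $(2,i,u)$ and site $(2,i,e)$.

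This is a layout with $O(g)$ tracks and sites. For a clause $C$ at the vertex $(u,w)$, there are $O(1)$ possibilities for $\Lambda(C)$ given $u$, and $O(1)$ possibilities for $Q(C)$ given $w$. Apply Proposition 1 in shared mode, put $k=\kappa$, and pad with zeros to a square matrix $X$. Its order is $n=\Theta(g)$, and $\mathrm{rank}(X)>k$ because $F$ is unsatisfiable.

Every assignment $x$ gives $k$ blocks of $X$, namely the filler blocks and the blocks $\Gamma_\lambda(x)$. Take the $2k$ blocks given by the all-false and all-true assignments, with multiplicity. By (1), they cover $(r_C,c_C)$ exactly $|C|\ge2$ times. Every other 1 is covered under each of the two assignments. An isolated set meets each block at most once, so it has at most $k$ entries.

It remains to turn a refutation of $\Phi(X,k)$ into a refutation of $F$. Number the filler blocks first and the blocks $\Gamma_\lambda$ next. Let the first $k$ columns of $X$ be the columns $h''$ and $b_\lambda$, in the corresponding order. For every $x$, block $\ell$ then uses column $\ell$ and no earlier column. We substitute as follows.

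- Replace $A_{i,\ell}$ and $B_{\ell,j}$ by the functions of $x$ saying that block $\ell$ uses row $i$ or column $j$. Only check rows and sites give nonconstant functions. Each of these is a literal, since a cell holds at most one variable and a check row has at most one 0 among the sites of a bank.
- If $(i,j)$ is a 1 of $Y$, replace $T^\ell_{i,j}$ by $A_{i,\ell}\wedge B_{\ell,j}$. One of the two factors is constant, so this is a literal or a constant.
- For any other 1 of $X$, set $T^\ell_{i,j}=1$ for one filler block containing it, and $T^\ell_{i,j}=0$ for the other blocks.
- Set $S_{i,j}=1$, and set $Z_{\ell,j}=1$ exactly when $j\le\ell$.

Clauses (2), (3) and (5) become true for every $x$. So do clauses (4), except for the long clause at each $(r_C,c_C)$, which becomes $C$ by (1). Substituting literals and constants does not increase the length of resolution refutations. Hence every refutation of $\Phi(X,k)$ has length $2^{\Omega(g^2)}=2^{\Omega(n^2)}$. □

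Branching on all entries of $A$ and $B$ gives a refutation of length $2^{O(n^2)}$, so the bound is tight. On these matrices, the first core found by a core-guided solver comes with a refutation of $\Phi(X,k)$. The bound therefore applies to that step whenever the underlying SAT solver reasons by resolution.

## 4 Hardness of Improving on Block-Optimal Factorization

The greedy algorithm with $\alpha k$ blocks covers at least $1-(1-1/k)^{\alpha k}\ge1-\exp(-\alpha)$ times as many 1's as an optimal $k$-undercover. For constant $\alpha$ it takes time $2^n\,\mathrm{poly}(m,n)$, and for $\alpha=1$ it is the first pass of OptiBlock. In this section, we show under randomized ETH that any improvement on matrices with missing entries needs a nearly quadratic exponent. Throughout, we fix an integer $\alpha\ge1$ and a real $\varepsilon>0$.

### 4.1 A Covering Instance

A *label cover* instance is a bipartite graph with edge set $E$, alphabets $\Sigma$ and $\Sigma'$ for its left and right vertices, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e$ if $\pi_e$ maps its left label to its right label. The *value* is the largest fraction of edges that a labeling satisfies.

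We use Theorem 1.2 of Bafna, Minzer, and Vyas (2024). For every $\delta>0$, a polynomial-time reduction maps a 3-CNF formula of size $N_0$ to a label cover instance of size $N_0(\log N_0)^{O_\delta(1)}$, with alphabets of size $O_\delta(1)$. The value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.

Put $N=|E|$ and $L=\lceil\log N\rceil$. By taking disjoint copies, we may assume $N\ge N_0$. Let $U=E\times[L^3]$ be a set of *clusters*. The cluster $(e,i)$ *represents* the left endpoint of $e$. An *option* is a pair $(u,\sigma)\in U\times\Sigma$.

For a constant $D$, a random *demand* is the set of options produced as follows.

1. Choose a right vertex with probability proportional to its degree, and independent uniform edges $e_1,\dots,e_D$ at that vertex.
2. For each $(a,\sigma)\in[D]\times\Sigma$, independently choose a uniform cluster $u_{a,\sigma}$ among those representing the left endpoint of $e_a$.
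3. Choose a uniform function $z:\Sigma'\to[D]$, and output $\{(u_{a,\sigma},\sigma):z(\pi_{e_a}(\sigma))=a\}$.

A demand has at most $f=D|\Sigma|$ options. Each $u_{a,\sigma}$ is uniform on $U$. Given the edges, these clusters are independent, and each takes any fixed value with probability at most $L^{-3}$. A set of options *hits* a demand if it intersects it.

**Lemma 5.** *There are constants $D$ and $\delta$, depending only on $\alpha$ and $\varepsilon$, such that:*

*(a) If the value is 1, some choice of one option per cluster hits every possible demand.*

*(b) If the value is at most $\delta$, any set of $\alpha'|U|$ options with $\alpha'\le2\alpha$ hits a random demand with probability at most $1-\exp(-\alpha')+\varepsilon/2$.*

*Proof.* (a) Fix a perfect labeling, and give each cluster the label of the vertex it represents. Let $\tau$ be the label of the chosen right vertex, let $a=z(\tau)$, and let $\sigma$ be the left label of $e_a$. The option $(u_{a,\sigma},\sigma)$ is both chosen and in the demand.

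(b) Let $\mathcal S$ be the set of options. For a left vertex $x$, let $p_x(\sigma)$ be the fraction of its clusters $u$ with $(u,\sigma)\in\mathcal S$, and put $w_x=\sum_\sigma p_x(\sigma)$. For the left endpoint $x$ of a uniform edge, $\mathbb E\,w_x=\alpha'$. For an edge $e$ with left endpoint $x$, put
$$q_e(\tau)=1-\prod_{\sigma\in\pi_e^{-1}(\tau)}(1-p_x(\sigma))\le\sum_{\sigma\in\pi_e^{-1}(\tau)}p_x(\sigma).$$

Condition on $e_1,\dots,e_D$, and let $y_\tau=\frac1D\sum_aq_{e_a}(\tau)$. Different labels $\tau$ involve independent random choices. The probability that $\mathcal S$ misses the demand is therefore
$$\prod_\tau(1-y_\tau)\ \ge\ \exp\Big(-\sum_\tau y_\tau\Big)-\min\Big(1,\sum_\tau y_\tau^2\Big).$$
Here we used $0\le \exp(-y)-(1-y)\le y^2$ on $[0,1]$. By Jensen's inequality, the first term on the right has expectation at least $\exp(-\alpha')$.

To bound the second term, fix a constant $H$. Let $\tilde q_e=q_e$ if $w_x\le H$, and $\tilde q_e=0$ otherwise. By Markov's inequality, this truncation affects one of the $D$ edges with probability at most $2\alpha D/H$. Expanding the square gives
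$$\mathbb E\min\Big(1,\sum_\tau y_\tau^2\Big)\le\frac{2\alpha D}{H}+\frac{2\alpha}{D}+\mathbb E\sum_\tau\tilde q_{e_1}(\tau)\tilde q_{e_2}(\tau).$$

Label the vertices independently at random. A left vertex with $w_x\le H$ takes $\sigma$ with probability at least $p_x(\sigma)/H$. A right vertex chooses a uniform incident edge $e_2$ and takes $\tau$ with probability at least $\tilde q_{e_2}(\tau)/H$. The expected fraction of satisfied edges is at least $H^{-2}$ times the last expectation above. That expectation is thus at most $H^2\delta$.

Choose $D$, then $H$, then $\delta$, so that each of the three terms is at most $\varepsilon/6$. □

### 4.2 Packing the Instance into Few Columns

Set
$$m=L^2|U|=L^5N,\qquad k=\lceil\sqrt m\,\rceil,\qquad b=4fk,\qquad n=L^3b.$$
Draw $m$ independent demands, treating repeated ones as distinct. Independently give each cluster a uniform *type* in $[k]$, and each demand $d$ a uniform column $\mathrm{col}(d)\in[n]$.

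An option has the type of its cluster. A demand *uses* the clusters of its options and *has* their types. Two options are *friendly* if they are equal, or if they have the same type and different clusters. Two demands are *friends* if an option of one is friendly with an option of the other.

The matrix $X$ has one row for each demand. Row $d$ has a single 1, in column $\mathrm{col}(d)$. It has $null$ in the other columns of its friends, and 0 elsewhere.

**Lemma 6.** *If the label cover has value 1, then $\mathrm{rank}(X)\le k$.*

*Proof.* Choose options as in Lemma 5(a). Let $I_\ell$ be the set of demands containing a chosen option of type $\ell$. Chosen options of the same type are friendly, so any two demands in $I_\ell$ are friends. Hence $I_\ell\times\mathrm{col}(I_\ell)$ is a block. These $k$ blocks cover every 1. □

For the converse, we must show that no block gains much by mixing types. Let $F_\ell$ be the set of demands having type $\ell$, and let $J_\ell=\mathrm{col}(F_\ell)$. A type $\ell$ is *heavy* for a set $J$ of columns if $|J\cap J_\ell|\ge|J|/f$.

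**Definition 4.** A *rival* of a demand $d$ is a demand that, for some $(u,\sigma)\in d$, uses $u$ but does not contain $(u,\sigma)$. The demand $d$ is *good* if row $d$ has a 0 in the column of every rival, and $|F_\ell\cap F_{\ell'}|\le L$ for any two distinct types $\ell,\ell'$ of $d$.

Asymptotic notation below refers to $N\to\infty$, with $f$ constant.

**Lemma 7.** *With probability $1-o(1)$, all of the following hold.*

1. *Each type has at most $(1+o(1))|U|/k$ clusters, each cluster is used by at most $2fL^2$ demands, and $|F_\ell|\le b$ for every $\ell$.*
2. *Each column is assigned to at most $k/L^3$ demands.*
3. *For $\ell\ne\ell'$, at most $2b/L^3$ demands of $F_{\ell'}\setminus F_\ell$ have their column in $J_\ell$.*
4. *Every set of at least $2fL^2$ columns has fewer than $L^2$ heavy types.*
5. *All but $o(m)$ demands are good.*

*Proof.* The number of clusters of a type is binomial with mean $|U|/k=N^{\Omega(1)}$. The number of demands using a cluster is binomial with mean at most $fL^2$. Chernoff and union bounds give the first two assertions of item 1. They imply $|F_\ell|\le(2+o(1))fm/k\le b$.

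For items 2–4, fix demands and types satisfying item 1, so that only the columns are random. The count in item 2 is binomial with mean $m/n\le k/(4L^3)$. Given the columns of $F_\ell$, the count in item 3 is binomial with mean at most $b^2/n=b/L^3$. Both items follow from Chernoff and union bounds.

For item 4, put $s=L^2$ and fix $s$ types and $s$ columns. Suppose that each of these columns lies in at least $s/(2f)$ of the corresponding sets $J_\ell$. A demand has at most $f$ types, so these columns together receive at least $s^2/(2f^2)$ demands having one of the fixed types. The number they receive is binomial with mean at most $sb\cdot s/n=L$. The event thus has probability $2^{-\Omega(L^4)}$. There are only $(kn)^s=2^{O(L^3)}$ choices, so with probability $1-o(1)$ it never occurs.

Now let $|J|\ge2fs$ and take any $s$ types. Fewer than $s$ columns lie in $s/(2f)$ or more of their sets $J_\ell$. Summing over these types,
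$$\sum_\ell|J\cap J_\ell|<s^2+\frac{s|J|}{2f}\le\frac{s|J|}{f}.$$
They cannot all be heavy, which proves item 4.

For item 5, by Markov's inequality it suffices to show that a fixed demand $d$ is good with probability $1-o(1)$. Consider two events.

- (i) Two distinct options of $d$ have the same type.
- (ii) Another demand has two distinct options, the first in a cluster used by $d$ and the second having a type of $d$.

Event (i) has probability at most $f^2(L^{-3}+1/k)=o(1)$. For (ii), fix another demand and two of its indices $(a,\sigma)$. The first cluster is used by $d$ with probability at most $f/|U|$. Given this, the second is used by $d$ with probability at most $f/L^3$. If it is not, it has a type of $d$ with probability at most $f/k$. So (ii) has probability at most
$$mf^2\cdot\frac f{|U|}\Big(\frac f{L^3}+\frac fk\Big)=o(1).$$

Suppose that neither event occurs and that item 1 holds. Let $d'$ be a rival, with $(u,\sigma)\in d$ and $(u,\sigma')\in d'$ for some $\sigma'\ne\sigma$. Since (ii) fails, $(u,\sigma')$ is the only option of $d'$ having a type of $d$. Since (i) fails, $(u,\sigma)$ is the only option of $d$ of that type. These two options are not friendly, so $d'$ is not a friend of $d$.

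There are at most $2f^2L^2$ rivals and at most $fb$ friends. If $d$ has a rival, it is nonempty and is its own friend. The columns are independent, so row $d$ is nonzero in the column of some rival with probability at most $2f^2L^2\cdot fb/n=o(1)$.

Finally, outside (ii), any other demand sharing two types with $d$ uses two distinct clusters that $d$ does not use, both having types of $d$. The expected number of demands with this last property is at most $mf^2(f/k)^2\le f^4$. So there are fewer than $L$ of them with probability $1-o(1)$. □

**Lemma 8.** *Suppose that the conclusions of Lemma 7 hold. For every block of $X$, some set of at most $(1+o(1))|U|/k$ options hits all but $O(k/L)$ of the good demands whose 1 the block covers.*

*Proof.* Let $J$ be the column set of the block, and let $\mathcal D$ be the set of good demands whose 1 it covers. We first show that
$$|\mathcal D\setminus F_\ell|=O(k/L)\quad\text{for some type }\ell. \tag{6}$$

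If $|J|<2fL^2$, item 2 gives $|\mathcal D|=O(k/L)$. So assume $|J|\ge2fL^2$. Each $d\in\mathcal D$ has no 0 in $J$. Hence $d$ is nonempty, and $J$ lies in the union of the sets $J_\ell$ over the at most $f$ types of $d$. One of these types is heavy for $J$. By item 4, $\mathcal D$ is contained in the union of fewer than $L^2$ sets $F_\ell$.

Suppose that some type $\ell$ satisfies $|J\setminus J_\ell|<2fL^2$. By item 2, only $O(k/L)$ demands have their column in $J\setminus J_\ell$. By item 3, at most $L^2\cdot2b/L^3=O(k/L)$ demands of $\mathcal D\setminus F_\ell$ have their column in $J_\ell$. This gives (6).

Otherwise, $|J\setminus J_\ell|\ge2fL^2$ for every $\ell$. Each $d\in\mathcal D\cap F_\ell$ then has another type $\ell'$ that is heavy for $J\setminus J_\ell$. There are fewer than $L^2$ such types, and $|F_\ell\cap F_{\ell'}|\le L$ because $d$ is good. Thus $|\mathcal D\cap F_\ell|\le L^3$ for each $\ell$, and $|\mathcal D|\le L^5=O(k/L)$. Again (6) holds.

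Fix $\ell$ as in (6). For each cluster $u$ of type $\ell$ used by a demand in $\mathcal D$, choose one such demand $d$ and select an option $(u,\sigma)\in d$. For every $d'\in\mathcal D$, the position $(d,\mathrm{col}(d'))$ lies in the block, so $d'$ is not a rival of $d$. If $d'$ uses $u$, it therefore contains $(u,\sigma)$. The selected options hit all of $\mathcal D\cap F_\ell$, and item 1 bounds their number. □

**Theorem 3.** *Assume randomized ETH. For every integer $\alpha\ge1$ and every $\varepsilon>0$, there is a constant $c'$ with the following property. Given $k\le n$ and a matrix with missing entries that has $n$ columns and at most $n^2$ rows, no bounded-error algorithm running in time $O(2^{n^2/\log^{c'}n})$ distinguishes between these cases:*

- *some $k$-undercover covers all the 1's;*
- *every $\alpha k$-undercover covers at most a fraction $1-\exp(-\alpha)+\varepsilon$ of the 1's.*

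*Proof.* Start from a (3,4)-formula of size $N_0$, take $D$ and $\delta$ from Lemma 5, and build $X$. This takes randomized polynomial time, and $X$ has exactly $m\le k^2\le n^2$ entries equal to 1, one per row. If the formula is satisfiable, Lemma 6 gives the first case.

Suppose that it is unsatisfiable. By Hoeffding's inequality, the fraction of the $m$ demands hit by a fixed set of options exceeds its expectation by $L^{-1/2}$ with probability at most $\exp(-2L|U|)$. There are $2^{|U||\Sigma|}$ such sets. With probability $1-o(1)$, this deviation occurs for none of them and the conclusions of Lemma 7 hold.

Now take any $\alpha k$ blocks. By Lemma 8 and item 5, a set of at most $(1+o(1))\alpha|U|$ options hits all the demands they cover, with at most $\alpha k\cdot O(k/L)+o(m)=o(m)$ exceptions. By Lemma 5(b), the fraction covered is at most $1-\exp(-\alpha)+\varepsilon/2+o(1)$. This is the second case.

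Finally, $n^2=\Theta(L^{11}N)\le N_0(\log N_0)^{O(1)}$ and $\log n=\Theta(\log N_0)$. For large $c'$, the supposed algorithm would decide satisfiability with an exponent sublinear in the number of variables. This contradicts randomized ETH. □

With $\alpha=1$, the theorem rules out every constant ratio above $1-1/e$ within this time. With large $\alpha$, it rules out every constant-factor approximation of the rank of a matrix with missing entries.

## 5 Conclusion

Under ETH, optimizing $k$ blocks together costs $2^{\Theta(kn)}$ in the worst case over the range of ranks in Theorem 1, although one block costs only $2^n$, up to polynomial factors. For resolution on the MaxSAT encoding, a quadratic exponent is necessary without any hypothesis. Under randomized ETH and with missing entries, the guarantee of OptiBlock is the best constant ratio available until the exponent becomes nearly quadratic.

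Two questions remain open. For square matrices, the exponent in Theorem 1 is a factor $\log n$ below the upper bound. Removing this factor by a reduction like ours would mean encoding a sparse formula with $N$ variables in $O(N)$ bits. Also, the proof of Theorem 3 relies on missing entries, and we do not know whether the same threshold holds for complete matrices.
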